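# Small Uncertainty Sets and an Exponential Lower Bound for Robust Policy Evaluation under Linear Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator queries are needed to evaluate a fixed policy in a robust Markov decision process (MDP) whose robust value function is linear in known features. Since Tamar et al. (2014), the standard guarantees for this task have assumed that the radius $\rho$ of the uncertainty set is of order at most $1-\gamma$, where $\gamma$ is the discount factor. Whether a better method can remove this restriction under realizability alone has, to our knowledge, been open.

We show that it can be relaxed by one logarithmic factor and no more. For $\chi^2$ and CVaR uncertainty sets, at constant accuracy and with a large enough dimension polynomial in $1/(1-\gamma)$, the minimax query complexity is $2^{\Theta(\rho/(1-\gamma))}$ up to polynomial factors. For episodes of length $H$, the exponent is $\sqrt{\rho H}$ up to logarithmic factors. Both exponents also apply, up to logarithmic factors, to Kullback–Leibler, Hellinger and total variation sets when the nonzero transition probabilities are at least inverse polynomial.

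The lower bound develops the hypercube construction of Weisz, Szepesvári and György (2022). It needs only one action.

## 1 Introduction

This paper is about **robust policy evaluation** in large state spaces. A fixed policy turns an MDP into a Markov chain with costs, and an **evaluator** may sample the costs and transitions of this **nominal** chain. It must estimate the expected total cost when, at every step, an adversary replaces the next-state distribution by a member of an **uncertainty set** around it. The evaluator also sees a feature vector $\varphi(s)\in\mathbb R^d$ at each state, and the robust value function is promised to be linear in these features.

The uncertainty set of radius $\rho\in(0,1]$ around a distribution $P$ is
$$
\mathcal U(P)=\{Q\ll P:\ \mathbb E_P[\psi(dQ/dP)]\le\rho\},
$$
where $\psi$ is one of five convex functions:

| Set | $\psi(x)$ |
|---|---|
| $\chi^2$ | $(x-1)^2$ |
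| CVaR (bounded density ratio) | $0$ if $x\le1+\rho$, and $\infty$ otherwise |
| Kullback–Leibler (KL) | $x\ln x-x+1$ |
| Hellinger | $(\sqrt x-1)^2$ |
| Total variation (TV) | $\lvert x-1\rvert$ |

With mean costs $c$ and nominal kernel $P$, the **robust value function** is the solution of
$$
v(s)=c(s)+\gamma\max_{Q\in\mathcal U(P(\cdot|s))}\mathbb E_{S'\sim Q}[v(S')]. \tag{1}
$$
We treat two settings and attach an exponent $\Gamma$ to each.

- **Discounted:** $\gamma<1$. We write $H=1/(1-\gamma)$ and $\Gamma=\rho H$.
- **Episodic:** $\gamma=1$, and the chain ends within $H$ steps. We write $\Gamma=\sqrt{\rho H}$.

In either setting, $\mathcal M_{B,d,H,\nu}$ is the class of finite chains with features that satisfy the following conditions.

- The random costs and the robust values lie in $[0,1]$.
- There is a $\theta^\star\in\mathbb R^d$ with $\|\theta^\star\|_2\le B$ such that $v(s)=\langle\varphi(s),\theta^\star\rangle$ for all $s$. Also $\|\varphi(s)\|_2\le1$.
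- Every nonzero transition probability is at least $\nu$. The choice $\nu=0$ imposes nothing.

Under **global access**, the evaluator knows all states and their features and may query any state. Under **local access**, it learns features only of the states it has met, and may query only those. It is **$\delta$-sound** if, on every member of the class, its output is within $\delta$ of the value of the start state with probability at least $3/4$.

Let $\mathcal C^\star_{\rm GA}(\mathcal M,\delta)$ and $\mathcal C^\star_{\rm LA}(\mathcal M,\delta)$ be the smallest worst-case expected numbers of queries of $\delta$-sound evaluators in the two models. Then $\mathcal C^\star_{\rm GA}\le\mathcal C^\star_{\rm LA}$. Throughout, $H\ge2$, $B\ge1$ and $\delta\in(0,1]$.

**Theorem 1.1 (Lower bound with global access).** *There is an absolute constant $C$ such that the following holds in both settings and for each of the five sets. If $\Gamma\ge C\ln H$, $d\ge H^5$, $B\ge H^3$, $\nu\le1/H$ and $\delta<1/4$, then*
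$$
\mathcal C^\star_{\rm GA}(\mathcal M_{B,d,H,\nu},\delta)=2^{\Omega(\Gamma)}.
$$

For the upper bound, set $\kappa=2$ for the $\chi^2$ and CVaR sets, where $\nu=0$ is allowed. Set $\kappa=1+\ln(3/\nu)$ for the other three.

**Theorem 1.2 (Upper bound with local access).** *Let $\Lambda=\ln(dHB/\delta)$. For each of the five sets,*
$$
\ln\mathcal C^\star_{\rm LA}(\mathcal M_{B,d,H,\nu},\delta)\le O(\kappa)\cdot
\begin{cases}
\Lambda+\Gamma\ln(4/\delta)&\text{(discounted)},\\
\Lambda+\Gamma\sqrt\Lambda&\text{(episodic)}.
\end{cases}
$$

The two theorems give a sharp threshold.

**Corollary 1.3.** *Consider the discounted setting with $\chi^2$ or CVaR sets and $\nu=0$. Fix $\delta<1/4$, and let $d\ge H^5$ and $B\ge H^3$ be polynomial in $H$. Under either access model, the query complexity is polynomial in $H$ if and only if*
$$
\rho=O\Big((1-\gamma)\ln\frac1{1-\gamma}\Big).
$$
*For $\rho H\ge C\ln H$, it is $2^{\Theta(\rho/(1-\gamma))}$.*

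Section 2 compares these results with earlier work, and Section 3 fixes conventions. Section 4 proves Theorem 1.1 by building an abstract game and then implementing it as a robust chain. Section 5 proves Theorem 1.2.

## 2 Discussion and related works

Robust dynamic programming was developed by Iyengar (2005) and Nilim and El Ghaoui (2005). Equation (1) also describes nested risk measures (Ruszczyński, 2010). For small state spaces, sample complexity bounds are given by Panaganti and Kalathil (2022) and Shi et al. (2023).

At $\rho=0$, large state spaces cause no difficulty. Rollouts estimate the value of the start state, and on-policy temporal-difference learning converges with linear features (Tsitsiklis and Van Roy, 1997). Tamar et al. (2014) extended the underlying contraction argument to robust MDPs. They assume that $\gamma$ times any admissible kernel is dominated by the sampling kernel, with a constant below one. For the CVaR set with nominal sampling, this holds when $\gamma(1+\rho)<1$. Roy et al. (2017) and Panaganti and Kalathil (2021) use related restrictions.

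Guarantees for larger radii have used more than realizability. Panaganti et al. (2022) assume approximate closure under the robust Bellman operator. Wang et al. (2024) assume a linear transition model and an uncertainty set adapted to it.

> *If the robust value function itself is linear, can it be estimated with polynomially many queries at every radius?*

Theorem 1.1 says that it cannot. Any fixed positive radius is exponentially hard, and the restriction of Tamar et al. is necessary up to a logarithmic factor.

Known lower bounds for off-policy evaluation restrict the distribution of the data (Wang et al., 2021). Here the evaluator may sample wherever it likes. Rare transitions are not the cause either, since every transition in our chains has probability at least $1/H$.

Our starting point is a result about planning without robustness.

**Theorem 2.1 (Weisz, Szepesvári and György, 2022, informal).** *In MDPs with deterministic transitions, a linear optimal value function and $A=\min(d^{1/4},H^{1/2})$ actions, planning to constant accuracy requires $2^{\Omega(A)}$ queries.*

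We take four ideas from its proof:

- The instance hides a corner of a hypercube.
- Values are polynomials in that corner, so they are linear in a vector of monomials.
- Values shrink geometrically from round to round, until Bernoulli observations reveal almost nothing.
- The episode ends at the rare states where shrinking would contradict the Bellman equation.

The last two ideas already appear, with exponentially many actions, in Weisz, Amortila and Szepesvári (2021).

One could turn these MDPs into robust chains by drawing the action uniformly and letting the adversary select it. With $A$ actions, this takes a $\chi^2$ radius of $A-1$. We need radii that tend to zero, at which the adversary cannot force even a binary outcome. Section 4 therefore uses a different game.

Robustness also changes the answer for control. TensorPlan (Weisz et al., 2021) uses polynomially many queries when the optimal value function is linear and the number of actions is fixed. Section 4.5 shows that no such guarantee holds for robust MDPs with two actions.

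| Source | Task, with a linear value function | Polynomially many queries? |
|---|---|---|
| Monte Carlo | evaluation, $\rho=0$ | ✓ |
| Weisz et al. (2021) | planning, $\rho=0$, $O(1)$ actions | ✓ |
| Weisz, Szepesvári and György (2022) | planning, $\rho=0$, polynomially many actions | ✗ |
| This paper | evaluation, $\chi^2$ or CVaR, $\rho H=O(\ln H)$ | ✓ |
| This paper | discounted evaluation, $\rho H=\omega(\ln H)$ | ✗ |
| This paper | episodic evaluation, $\rho H=\omega(\ln^2H)$ | ✗ |

*Table 1: Query complexity at constant accuracy.*

Our episodic upper bound cuts the horizon into segments, following the $\exp(\tilde O(\sqrt H))$ algorithm of Kane et al. (2023) for deterministic transitions. It recurses at uncertain states in the manner of Du et al. (2020), and counts the recursive calls by the argument of Russo and Van Roy (2013). The added step is to handle a segment by nominal sampling and a change of measure.

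The results have several limitations.

- The upper bound concerns queries. Its algorithm is not computationally efficient.
- Logarithmic gaps remain in the exponent for episodic problems, and for the KL, Hellinger and TV sets.
- We do not determine the complexity at small $d$, and the constants are not optimized.
- The lower bound uses sets that preserve the nominal support and can remove a small amount of mass. It does not cover Wasserstein balls or two-sided bounds on the density ratio.

## 3 Notation and problem setup

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $W=\{-1,1\}^p$. For $R\subseteq[p]$, let $\chi_R(w)=\prod_{i\in R}w_i$. These monomials are orthonormal under the uniform distribution on $W$. A polynomial is *multilinear* if it is affine in each variable, and $\partial_i$ denotes its $i$th partial derivative.

We use four standard inequalities.

- **Hoeffding (1963).** Let $X$ be the average of $n$ independent variables in $[-b,b]$, or of $n$ draws without replacement from a list of such numbers. Then $\mathbb P(X-\mathbb EX>t)\le e^{-nt^2/(2b^2)}$.
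- **McDiarmid (1989).** If flipping one coordinate changes $G:W\to\mathbb R$ by at most $b$, then $\mathbb P(G<\mathbb EG-t)\le e^{-2t^2/(pb^2)}$ for a uniform input.
- **Chernoff** (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is a sum of independent Bernoulli variables and $t\ge6\mathbb EX$, then $\mathbb P(X\ge t)\le2^{-t}$.
- **DKW** (Massart, 1990). The empirical distribution function of $n$ i.i.d. samples is uniformly within $u$ of the true one, except with probability at most $2e^{-2nu^2}$.

### 3.2 Robust Markov chains with costs

A chain has a start state $s_0$ and an absorbing state $\bot$, at which the cost, the value and the features are zero. A query at $s$ returns a fresh cost with mean $c(s)$, a fresh next state drawn from $P(\cdot|s)$, and the features of that state.

In the episodic setting, every trajectory reaches $\bot$ within $H$ steps, so backward induction gives a unique solution of (1). In the discounted setting, uniqueness follows by contraction.

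Write $\mathcal R_P(g)=\max_{Q\in\mathcal U(P)}\mathbb E_Q[g]$. This functional is $1$-Lipschitz in the maximum norm, and
$$
\mathcal R_P(b+tg)=b+t\,\mathcal R_P(g)\qquad(b\in\mathbb R,\ t\ge0). \tag{2}
$$
It is unchanged when the values of $g$ at two equally likely points are exchanged. Two further properties are proved in Appendix A.

**Lemma 3.1.** *Let $P$ be finitely supported.*

*(i) If $P(E)\ge1-\rho/2$, then $P(\cdot\mid E)\in\mathcal U(P)$.*

*(ii) Let $\xi=dQ/dP$ with $Q\in\mathcal U(P)$. For the KL, Hellinger and TV sets, assume that every atom of $P$ has mass at least $\nu/2$. Then $\mathbb E_P[\xi^{\kappa/(\kappa-1)}]\le1+9\rho$.*

## 4 Lower bound (the proof of Theorem 1.1)

### 4.1 Overview

We build a chain $M_0$ with no costs and a chain $M_w$ of robust value $1/2$ for each secret $w\in W$. All of them have the same states and features. The value of each state of $M_w$ is a known function of $w$, which we call its label.

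Put $q=\rho/2$. By Lemma 3.1(i), the adversary can erase any event of probability at most $q$. We use this ability in two ways.

The first use is to cap a linear label. The average of $p$ secret signs is almost always near zero, so capping it rarely changes it. However, the capped averages span a space of very large dimension. Capping averages over blocks of logarithmic size keeps the dimension polynomial, but changes the label with inverse polynomial probability. We therefore draw the blocks at random and let the adversary erase the draws that change the label.

The second use is to announce a bit of $w$. Over $O(1/q)$ steps, the adversary can steer the chain to the correct bit with probability close to one. A slight enlargement of the amount at stake compensates exactly for the remaining error. With $2p$ announcements, we turn a capped label back into a linear label of smaller scale.

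A round thus takes $O(p/\rho)$ steps and shrinks the label by a constant factor. Fitting $p$ rounds into an episode gives $p\approx\sqrt{\rho H}$. Making the shrinkage outpace the discount gives $p\approx\rho/(1-\gamma)$.

### 4.2 Abstract game

Fix $q\in(0,1/2]$, $\lambda\in[1,1.0001]$, an integer $k\ge10^4$, and a positive multiple $p$ of $k$ with
$$
p\,2^{-k/2}\le q/6. \tag{3}
$$
Let $m=\lceil7p/q\rceil$.

A **game** is a finite rooted tree in which each node $x$ has a **label** $V_x:W\to\mathbb R$. Every internal node is of one of two kinds.

- A **lottery** has $m$ children. A secret $w$ is **regular** there if every child $y$ has $V_y(w)\le V_x(w)$, with equality for at least $(1-q)m$ children.
- A **wager** has a coordinate $i\in[p]$, a **stake** $D_x:W\to\mathbb R$, and two children $x\sigma$, $\sigma\in\{-1,1\}$, with
$$
V_{x\sigma}(w)=V_x(w)+(\lambda\sigma w_i-1)D_x(w). \tag{4}
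$$
A secret $w$ is **regular** there if $D_x(w)\ge0$.

**Theorem 4.1.** *There is a game with the following properties.*

*(a) Every path from the root to a leaf consists of rounds $0,\dots,p-1$. Each round is one lottery followed by $2p$ wagers. Leaves are assigned to round $p$.*

*(b) The root label is the constant $1/2$. Nodes in round $r$ satisfy $0\le V_x\le\frac23(0.99)^r$.*

*(c) At each internal node, the fraction of irregular secrets is at most $\pi:=2e^{-p/500000}$.*

*(d) All labels lie in the span of one set of at most $mp^22^{k+1}$ monomials.*

The proof needs two lemmas. The first supplies the blocks, by the usual probabilistic construction of a sampler.

**Lemma 4.2.** *There are partitions $\Pi_1,\dots,\Pi_m$ of $[p]$ into blocks of size $k$ with the following property. If $z\in[-1,1]^p$ has average at most $1/40$, then at most $qm$ of the partitions contain a block on which the average of $z$ exceeds $0.9$.*

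*Proof.* Round each coordinate of $z$ up to a multiple of $1/40$. It suffices to prove the conclusion for the rounded vectors. There are at most $81^p$ of them, each with average at most $1/20$.

Fix one, and draw the partitions independently and uniformly. By Hoeffding's inequality, a given block has average above $0.9$ with probability at most $e^{-k(0.85)^2/2}\le2^{-k/2}$. By (3), a given partition contains such a block with probability at most $q/6$.

By Chernoff's inequality, $qm$ or more partitions do so with probability at most $2^{-qm}\le128^{-p}$. A union bound over the rounded vectors completes the proof. ∎

The second lemma supplies the cap. Since (4) contains $\lambda\sigma$, we must control the cap slightly outside the cube. We do this by smoothing with the Boolean noise operator (see O'Donnell, 2014).

**Lemma 4.3.** *Let $A(y)=\frac1k\sum_{i=1}^ka_iy_i$ with $|a_i|\le1$. There is a multilinear polynomial $f$ such that:*

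*(i) on $\{-1,1\}^k$, we have $A-1\le f\le A$, and $f=A$ wherever $A\le0.9$;*

*(ii) on $[-\lambda,\lambda]^k$, we have $|f+0.025|\le0.976$ and $|\partial_if|\le2/k$ for all $i$.*

*Proof.* For $y\in[-\lambda,\lambda]^k$, let $X^y$ have independent coordinates in $\{-\lambda,\lambda\}$ and mean $y$. The function
$$
h(y)=\mathbb E\big[(A(X^y)-0.95)_+\big]
$$
is multilinear and takes values in $[0,1]$. Let $g$ be the multilinear polynomial that equals $h\cdot\mathbb I\{A\le0.9\}$ on $\{-1,1\}^k$. Set $f=A-h+g$. Claim (i) is immediate.

If $w\in\{-1,1\}^k$ and $A(w)\le0.9$, Hoeffding's inequality gives
$$
h(w)\le\mathbb P\big(A(X^w)>0.95\big)\le e^{-k(0.05)^2/(2\lambda^2)}\le e^{-0.0012k}.
$$
So $|g|\le e^{-0.0012k}$ on $\{-1,1\}^k$. For $y\in[-\lambda,\lambda]^k$, we have $g(y)=\sum_wg(w)\prod_i\frac{1+w_iy_i}2$, and
$$
\sum_w\prod_i\frac{|1+w_iy_i|}2=\prod_i\max(1,|y_i|)\le\lambda^k\le e^{0.0001k}.
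$$
Hence $|g(y)|\le e^{-k/1000}\le1/k$, as $k\ge10^4$. The derivative $\partial_ig$ is half the difference of the values at $y_i=\pm1$, so $|\partial_ig|\le1/k$ too.

Finally, $(A-h)(y)=\mathbb E[\min(A(X^y),0.95)]$ lies in $[-\lambda,0.95]$. Moving $y_i$ from $-\lambda$ to $\lambda$ changes it by at most $2\lambda/k$, so its partial derivatives are at most $1/k$ in magnitude. Adding the bounds on $g$ proves (ii). ∎

*Proof of Theorem 4.1.* Let $\ell_r=(0.99)^r/6$. We maintain the invariant that round $r$ begins at a node with label
$$
\ell_r\,(3+A(w)),\qquad A(w)=\frac1p\sum_{i=1}^pa_iw_i,\qquad|a_i|\le1. \tag{5}
$$
At the root, $a=0$. We describe one round and abbreviate $\ell=\ell_r$. All probabilities are over a uniform $w$, with the node fixed.

**Step 1: cap.** The first node is a lottery. For a block $I$, let $f_I$ be the polynomial of Lemma 4.3 for $A_I=\frac1k\sum_{i\in I}a_iw_i$. Child $j$ has label $\ell(3+F_j)$, where
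$$
F_j=\frac kp\sum_{I\in\Pi_j}f_I.
$$
We have $F_j\le A$ on $W$. If $A(w)\le1/40$, apply Lemma 4.2 to $(a_iw_i)_i$. It shows that $F_j(w)=A(w)$ for at least $(1-q)m$ indices $j$, so $w$ is regular. By Hoeffding's inequality, $w$ is irregular with probability at most $e^{-p/3200}$.

Fix a child $j$ and put $G=F_j+0.025$, so that its label is $\ell(2.975+G)$. The polynomial $G$ is multilinear. The blocks are disjoint, so Lemma 4.3(ii) gives
$$
|G|\le0.976,\qquad|\partial_iG|\le2/p\qquad\text{on }[-\lambda,\lambda]^p. \tag{6}
$$

**Step 2: multiply.** Make wagers on coordinates $1,\dots,p$, each with stake $\ell G/p$. Call the outcomes $b_1,\dots,b_p$. By (4), the label after $i$ of them is
$$
\ell\Big(2.975+G\cdot\Big(1-\frac ip+\frac\lambda p\sum_{t\le i}b_tw_t\Big)\Big). \tag{7}
$$
At $i=p$, this is $\ell(2.975+\lambda YG)$, where $Y(w)=\frac1p\sum_tb_tw_t$.

Lemma 4.3(i) gives $\mathbb Ef_I\ge-\mathbb P(A_I>0.9)\ge-e^{-0.4k}$, so $\mathbb EG\ge0.02$. By (6), flipping one coordinate changes $G$ by at most $4/p$. McDiarmid's inequality therefore bounds the probability of a negative stake by $e^{-p/20000}$.

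**Step 3: substitute.** Make a second series of wagers on coordinates $1,\dots,p$, with outcomes $\sigma_1,\dots,\sigma_p$. Define
$$
G_i(w)=G(\lambda\sigma_1,\dots,\lambda\sigma_i,w_{i+1},\dots,w_p),\qquad G_0=G.
$$
The $i$th stake is
$$
\ell\Big(\lambda Y\,w_i\,\partial_iG_{i-1}+\frac1{200p}\Big),
$$
which depends only on earlier outcomes. By (6), it is nonnegative whenever $|Y|\le1/500$. By Hoeffding's inequality, this fails with probability at most $\pi$.

Multilinearity and $w_i^2=1$ give
$$
(\lambda\sigma_iw_i-1)\,w_i\,\partial_iG_{i-1}=(\lambda\sigma_i-w_i)\,\partial_iG_{i-1}=G_i-G_{i-1}.
$$
The label after $i$ of these wagers is therefore
$$
\ell\Big(2.975+\lambda YG_i+\frac1{200p}\sum_{t\le i}(\lambda\sigma_tw_t-1)\Big). \tag{8}
$$
The function $G_p$ is the constant $G(\lambda\sigma)$. So the round ends with label
$$
\ell\Big(2.97+\frac1p\sum_t\Big(\lambda G(\lambda\sigma)\,b_t+\frac{\lambda\sigma_t}{200}\Big)w_t\Big).
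$$
Each coefficient in the sum has magnitude at most $\lambda(0.976+0.005)<0.99$, and $2.97=3\cdot0.99$. This is (5) for round $r+1$.

**The four properties.** Property (a) holds by construction, and (c) was checked in each step.

For (b), the labels in (5), (7) and (8) lie in $[0,4\ell]$. This follows from (6), since the factors multiplying $G$ in (7) and $G_i$ in (8) have magnitude at most $\lambda$. The last term inside (8) has magnitude at most $0.011$.

For (d), every label is a sum of products of an affine function and a function of one block. On $W$, it is thus a combination of monomials $\chi_R$ with $R\subseteq I\cup\{i\}$, where $i\in[p]$ and $I$ is a block of some $\Pi_j$. There are at most $mp^22^{k+1}$ such sets. ∎

### 4.3 The chain construction

Assume the hypotheses of Theorem 1.1, and set
$$
q=\rho/2,\qquad T=\lceil20/q\rceil,\qquad k=\lceil2\log_2H\rceil.
$$
Let $p$ be the largest multiple of $k$ not exceeding $\Gamma/20000$.

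For large $C$ we have $1\le\Gamma\le\rho H\le H$ in both settings, and hence $k\ge10^4$. We also have $p\ge\Gamma/40000$ and $p/q\le H/10^4$. The last inequality implies (3), $m\le H$ and $q/2\ge1/H$.

**The choice of $\lambda$.** Let $\beta_0$ be the value of $\mathcal R$ on a uniform sign. For $\tau\ge1$, let $\beta_\tau$ be its value on three outcomes with values $1,-1,\beta_{\tau-1}$ and probabilities $q/2,q/2,1-q$.

**Lemma 4.4.** *All $\beta_\tau$ lie in $[0,1]$, and $\lambda:=1/\beta_T$ lies in $[1,1.0001]$.*

*Proof.* The functional $\mathcal R$ lies between the nominal mean and the maximum, which gives the first claim by induction. By Lemma 3.1(i), the adversary may erase the outcome $-1$. Hence
$$
1-\beta_\tau\le\frac{1-q}{1-q/2}(1-\beta_{\tau-1})\le(1-q/2)(1-\beta_{\tau-1}).
$$
It follows that $1-\beta_T\le e^{-10}$. ∎

Take the game of Theorem 4.1 with this $\lambda$.

**The chain $M_0$.** A state other than $\bot$ is a triple $(x,\tau,t)$ consisting of a node, a countdown and the elapsed time. We start at $s_0=(\text{root},T,0)$ and keep the triples reachable by the following rules. "Entering $y$" means moving to $(y,T,t+1)$.

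- At a lottery, enter a uniformly random child.
- At a wager with $\tau\ge1$, enter each child with probability $q/2$. Otherwise move to $(x,\tau-1,t+1)$.
- At a wager with $\tau=0$, enter each child with probability $1/2$.
- At a leaf, move to $\bot$.

All costs of $M_0$ are zero, and all nonzero transition probabilities are at least $1/H$.

A round lasts at most $1+2p(T+1)\le86p/\rho$ steps. In the episodic setting, trajectories therefore end within $86p^2/\rho+1\le H-1$ steps. In the discounted setting, Bernoulli's inequality gives $\gamma^{86p/\rho}\ge1-86/20000$. In both settings, states in round $r$ satisfy
$$
\gamma^{-t}\le1.005^{\,r+1}. \tag{9}
$$

For $s=(x,\tau,t)$, define a function on $W$ by
$$
u_s=\begin{cases}
\gamma^{-t}\,(V_x-D_x+\lambda\beta_\tau D_x)&\text{if $x$ is a wager},\\
\gamma^{-t}\,V_x&\text{otherwise},
\end{cases}
$$
and let $u_\bot=0$. Since $\lambda\beta_T=1$, we have $u_s=\gamma^{-t}V_x$ whenever a node is entered.

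At a wager, the children have labels $V_x-D_x\pm\lambda D_x$, in an order that depends on $w$. So $\gamma^tu_s$ lies between the two labels. Theorem 4.1(b) and (9) now give
$$
0\le u_s(w)\le0.995^{\,r}\qquad\text{for all $w$ and all $s$ in round $r$.} \tag{10}
$$

**The chains $M_w$.** Call $s=(x,\tau,t)$ **final for $w$** if $x$ is a leaf or $w$ is irregular at $x$. At such a state, $M_w$ incurs a Bernoulli cost with mean $u_s(w)$ and moves to $\bot$. This is well defined by (10). At all other states, $M_w$ agrees with $M_0$.

### 4.4 Defining the features and showing realizability

**Lemma 4.5.** *The robust value function of $M_w$ is $v(s)=u_s(w)$ at every state. In particular, $v(s_0)=1/2$.*

*Proof.* We verify (1). It holds by definition at $\bot$ and at final states. At any other state $s=(x,\tau,t)$, the cost is zero and $w$ is regular at $x$.

Suppose that $x$ is a lottery. Every successor has value at most $\gamma^{-t-1}V_x(w)$, with equality on an event of probability at least $1-q$. The adversary can condition on this event, and it cannot leave the support. So the right side of (1) is $\gamma^{-t}V_x(w)$.

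Suppose that $x$ is a wager, and write $V=V_x(w)$ and $D=D_x(w)\ge0$. The successors have values
$$
\gamma^{-t-1}(V-D+\lambda Dz).
$$
Here $z=\pm1$ at the two equally likely children, and $z=\beta_{\tau-1}$ at the waiting state if $\tau\ge1$. By (2) and the symmetry of $\mathcal R$, the right side of (1) is $\gamma^{-t}(V-D+\lambda D\beta_\tau)$. This equals $u_s(w)$. ∎

By (4), the stake $D_x$ is $V_x$ minus the average of the children's labels. Hence every $u_s$ lies in the span of the monomials in Theorem 4.1(d). Their number is at most $mp^22^{k+1}\le4mp^2H^2\le H^5$.

Let $\varphi(s)$ list the coefficients of $u_s$ in these monomials, and let $\theta_w$ list their values $\chi_R(w)$. Pad both vectors with zeros to dimension $d$. Then
$$
u_s(w)=\langle\varphi(s),\theta_w\rangle,\qquad\|\varphi(s)\|_2^2=\mathbb E_w[u_s(w)^2]\le1,\qquad\|\theta_w\|_2\le H^{5/2}.
$$
Thus every $M_w$ belongs to $\mathcal M_{B,d,H,\nu}$. So does $M_0$, with the same features and $\theta^\star=0$.

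### 4.5 Reduction to detecting the secret

*Proof of Theorem 1.1.* Fix a $\delta$-sound evaluator, and let $\bar N$ be its expected number of queries on $M_0$. Run it on $M_0$, and draw $w$ uniformly and independently of this run.

The chains have the same states and features, so we can couple this run with a run on $M_w$. The two agree until a query either hits an internal node at which $w$ is irregular, or hits a leaf and receives cost $1$. We draw these costs using fresh randomness.

Condition on the run on $M_0$. Each of its queries causes such an event with probability at most $\max(\pi,0.995^p)=\pi$, by Theorem 4.1(c) and (10). So the two runs differ with probability at most $\pi\bar N$.

The start state has value $0$ in $M_0$ and $1/2$ in $M_w$, and $\delta<1/4$. The output is therefore below $1/4$ with probability at least $3/4$ on $M_0$, and with probability at most $1/4$ on $M_w$. Hence $\pi\bar N\ge1/2$, and
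$$
\bar N\ge\tfrac14e^{p/500000}=2^{\Omega(\Gamma)}.\qquad∎
$$

**Planning with two actions.** Add a new start state. Its first action moves to $s_0$ at no cost, and its second moves to $\bot$ at cost $\gamma/4$. At all other states the two actions coincide.

In each of our chains, the new state has optimal robust value $\gamma\min(v(s_0),1/4)=\gamma v(s_0)/2$. The feature vector $\gamma\varphi(s_0)/2$ realizes it. The first action is optimal in $M_0$, the second is optimal in $M_w$, and the wrong choice loses $\gamma/4$. By the same coupling, finding the optimal action with probability $3/4$ takes $2^{\Omega(\Gamma)}$ queries.

## 5 Evaluation by elimination: the proof of Theorem 1.2

### 5.1 The evaluator and its constants

The evaluator works with $K$ segments of $L$ steps each.

- In the discounted setting, $L=\lceil H\ln(4/\delta)\rceil$ and $K=1$.
- In the episodic setting, $L=\min(H,\lceil\sqrt{H\Lambda/\rho}\,\rceil)$ and $K=\lceil H/L\rceil$.

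Define
$$
Z=\lceil dHB/\delta\rceil,\qquad J=16Z^2,\qquad\varepsilon_j=\frac\delta2(8\sqrt J)^{-(j-1)},\qquad\zeta=\frac{\varepsilon_K}{7L}.
$$
Let $\Theta$ be a $\zeta$-net of the Euclidean ball of radius $B$, contained in that ball, with $|\Theta|\le(3B/\zeta)^d$. Set
$$
\alpha=\Big(\frac{\zeta e^{-9\rho L}}{3B}\Big)^\kappa,\qquad N=\Big\lceil\frac{\ln(8KJ|\Theta|)}\alpha\Big\rceil,\qquad u=\Big(\frac\zeta{40B}\Big)^\kappa,
$$
$$
n=\Big\lceil u^{-2}\ln\big(16KJN(L+1)(|\Theta|+2)\big)\Big\rceil.
$$

Write $v_\theta=\langle\varphi,\theta\rangle$, and define the residual
$$
\Delta_\theta(s)=v_\theta(s)-c(s)-\gamma\,\mathcal R_{P(\cdot|s)}(v_\theta).
$$
The evaluator keeps a shrinking set of **survivors**, initially $\Theta$. The **width** of $s$ is the largest value of $v_\theta(s)-v_{\theta'}(s)$ over pairs of survivors.

> **Test**$(s)$
> 1. Query $s$ a total of $n$ times.
> 2. Compute $\hat\Delta_\theta(s)$ from the empirical mean cost and the empirical next-state distribution.
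> 3. Remove every $\theta$ with $|\hat\Delta_\theta(s)|>3\zeta$ or $v_\theta(s)\notin[-\zeta,1+\zeta]$.
>
> **Refine**$(s,j)$, for a level $j\in\{0,\dots,K-1\}$
> 1. Sample $N$ nominal trajectories of $L$ steps from $s$.
> 2. Run Test at every state on them, endpoints included.
> 3. If $j<K-1$, go through the endpoints $s'$ in order. Call Refine$(s',j+1)$ whenever the current width of $s'$ exceeds $\varepsilon_{j+1}$.

The evaluator runs Refine$(s_0,0)$ and outputs $v_\theta(s_0)$ for any survivor $\theta$. It gives up if there are no survivors, or if some level is about to start its $J$th call. It thus makes at most $KJ$ calls and $KJN(L+1)$ tests, and it needs only local access.

### 5.2 Analysis

Call a test **accurate** if $|\hat\Delta_\theta(s)-\Delta_\theta(s)|\le\zeta$ for all $\theta\in\Theta$.

**Lemma 5.1.** *With probability at least $7/8$, all tests are accurate.*

*Proof.* Condition on the past before a test. Let $P$ and $\hat P$ be the true and empirical next-state distributions. Apply DKW to the cost, to $v_\theta(S')$ for each $\theta\in\Theta$, and to the index of $S'$ in an enumeration of the states. Except with probability $2(|\Theta|+2)e^{-2nu^2}$, all these empirical distribution functions are within $u$ of the true ones. The failure probabilities sum to at most $1/8$ over all tests.

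Outside the failure event, the mean cost has error at most $u\le\zeta/2$, and each atom has error at most $2u$. For the KL, Hellinger and TV sets, $2u\le2e^{-\kappa}\le\nu/2$. So Lemma 3.1(ii) applies to both $P$ and $\hat P$.

Fix $\theta$. Since $|v_\theta|\le B$, the quantile coupling gives $S\sim P$ and $\hat S\sim\hat P$ with $\mathbb E|v_\theta(S)-v_\theta(\hat S)|\le2Bu$. Therefore
$$
\|v_\theta(S)-v_\theta(\hat S)\|_\kappa\le2Bu^{1/\kappa}=\zeta/20.
$$
Let $\xi$ be a maximizing density for $\mathcal R_P(v_\theta)$. By Jensen's inequality, $\mathbb E[\xi(S)\mid\hat S]$ is the density of a member of $\mathcal U(\hat P)$. Hölder's inequality gives
$$
\mathcal R_P(v_\theta)-\mathcal R_{\hat P}(v_\theta)\le\mathbb E\big[\xi(S)(v_\theta(S)-v_\theta(\hat S))\big]\le(1+9\rho)\frac\zeta{20}\le\frac\zeta2.
$$
The same bound holds with $P$ and $\hat P$ exchanged. ∎

Call a trajectory $(S_0,\dots,S_L)$ **bad for $\theta$ at level $j$** if
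$$
\max_{t<L}|\Delta_\theta(S_t)|>4\zeta\qquad\text{or}\qquad\gamma^L|v_\theta(S_L)-v(S_L)|>\varepsilon_{j+1}+\zeta.
$$
A call of Refine is **thorough** if it samples a bad trajectory for every $\theta\in\Theta$ whose bad trajectories have nominal probability greater than $\alpha$.

Given the past, a call fails to be thorough with probability at most $|\Theta|e^{-\alpha N}\le1/(8KJ)$. So with probability at least $3/4$, all tests are accurate and all calls are thorough. We assume this event from now on.

Fix $\theta^\circ\in\Theta$ within $\zeta$ of $\theta^\star$. It satisfies $|v_{\theta^\circ}-v|\le\zeta$ and $|\Delta_{\theta^\circ}|\le2\zeta$ everywhere, so it is never removed.

**Lemma 5.2.** *When Refine$(s,j)$ returns, every survivor satisfies $|v_\theta(s)-v(s)|\le2\varepsilon_{j+1}$.*

*Proof.* We use backward induction on $j$. Let $\theta$ be a survivor. We first show that none of the sampled trajectories is bad for it. The tests bound its true residuals on them by $4\zeta$. For the endpoints there are three cases.

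- If $j<K-1$, every endpoint now has width at most $\varepsilon_{j+1}$. Either no recursive call was needed, or the induction hypothesis bounds the width by $4\varepsilon_{j+2}\le\varepsilon_{j+1}$. Comparison with $\theta^\circ$ bounds the error by $\varepsilon_{j+1}+\zeta$.
- If $j=K-1$ in the episodic setting, every endpoint is $\bot$, where the error is zero.
- In the discounted setting, the range test bounds the error by $2$, and $2\gamma^L\le\varepsilon_1$.

The call is thorough, so the set $E$ of bad trajectories has nominal probability at most $\alpha$.

Let $g=v_\theta-v$. At each state $x$, choose $Q^+_x,Q^-_x\in\mathcal U(P(\cdot|x))$ maximizing the expectations of $v_\theta$ and $v$, respectively. By (1),
$$
\Delta_\theta(x)+\gamma\mathbb E_{Q_x^-}[g]\le g(x)\le\Delta_\theta(x)+\gamma\mathbb E_{Q_x^+}[g].
$$
Unrolling both inequalities for $L$ steps yields
$$
|g(s)|\le\max_{Q\in\{Q^+,Q^-\}}\mathbb E_Q\Big[\sum_{t<L}|\Delta_\theta(S_t)|+\gamma^L|g(S_L)|\Big]. \tag{11}
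$$

Apply Lemma 3.1(ii) at each step. For either $Q$, the likelihood ratio of the trajectory has $\kappa/(\kappa-1)$-th nominal moment at most $e^{9\rho L}$. By Hölder's inequality,
$$
Q(E)\le e^{9\rho L}\alpha^{1/\kappa}=\zeta/(3B).
$$
The quantity inside the expectation in (11) is at most $4L\zeta+\varepsilon_{j+1}+\zeta$ outside $E$. It is always at most $3B(L+1)$. Hence $|g(s)|\le\varepsilon_{j+1}+(5L+2)\zeta\le2\varepsilon_{j+1}$. ∎

**Lemma 5.3.** *The evaluator does not give up.*

*Proof.* The parameter $\theta^\circ$ always survives, and level $0$ has only one call. Suppose that a level $j\ge1$ is about to start its $J$th call. Let $\varphi_1,\dots,\varphi_J$ be the features of the $J$ starting states.

Call $i$ is triggered by two survivors whose difference $z_i$ satisfies $\langle\varphi_i,z_i\rangle>\varepsilon_j$ and $\|z_i\|_2\le2B$. All earlier calls at this level have returned by then. Lemma 5.2 therefore gives
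$$
|\langle\varphi_t,z_i\rangle|\le4\varepsilon_{j+1}=\frac{\varepsilon_j}{2\sqrt J}\qquad(t<i).
$$
Let $\mu=(\varepsilon_j/(4B))^2$ and $\Sigma_i=\mu I+\sum_{t<i}\varphi_t\varphi_t^\top$. Then $z_i^\top\Sigma_iz_i\le\varepsilon_j^2/2$. By the Cauchy–Schwarz inequality, $\varphi_i^\top\Sigma_i^{-1}\varphi_i\ge2$, so $\det\Sigma_{i+1}\ge3\det\Sigma_i$. Consequently,
$$
3^J\le(1+J/\mu)^d\le\big((65J)^KB^2/\delta^2\big)^d.
$$
We have $dK\le Z$, $d\ln(B/\delta)\le Z$ and $Z\ge2$. So the logarithm of the right side is at most $Z\ln(1040Z^2)+2Z\le7Z^2$. This is less than $J\ln3$, a contradiction. ∎

*Proof of Theorem 1.2.* By Lemmas 5.2 and 5.3, the output is within $2\varepsilon_1=\delta$ of $v(s_0)$ with probability at least $3/4$.

The number of queries never exceeds $KJN(L+1)(n+1)$. Since $\ln(B/\zeta)=O(K\Lambda)$, the logarithm of this number is $O(\kappa(K\Lambda+\rho L))$.

In the discounted setting, $K=1$ and $\rho L\le1+\Gamma\ln(4/\delta)$. In the episodic setting, $K\Lambda\le\Lambda+\Gamma\sqrt\Lambda$ and $\rho L\le1+\Gamma\sqrt\Lambda$. These give the two bounds. ∎

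## Appendix A: Calculations for the uncertainty sets

*Proof of Lemma 3.1.*

**(i)** Let $t=1-P(E)\le\rho/2\le1/2$. The density of $P(\cdot\mid E)$ is at most $1/(1-t)\le1+2t$, which settles the CVaR case. Its $\chi^2$, KL, Hellinger and TV divergences are, respectively,
$$
\frac t{1-t},\qquad-\ln(1-t),\qquad2-2\sqrt{1-t},\qquad2t.
$$
Each is at most $2t\le\rho$.

**(ii)** For the $\chi^2$ and CVaR sets, $\kappa=2$ and $\mathbb E\xi^2\le1+\rho$.

For the other three sets, $(\sqrt x-1)^2\le\psi(x)$. In the KL case, this follows from $\ln x\ge2(1-x^{-1/2})$. Hence $\mathbb E(\sqrt\xi-1)^2\le\rho$.

Put $a=1/(\kappa-1)=1/\ln(3/\nu)\le1$. The assumption on the atoms gives $\xi\le2/\nu\le e^{1/a}$. We claim that
$$
x^{1+a}-1-(1+a)(x-1)\le9(\sqrt x-1)^2\qquad(0\le x\le e^{1/a}).
$$

- For $x\le4$, concavity gives $x^a\le1+a(x-1)$. So the left side is at most $a(x-1)^2\le9(\sqrt x-1)^2$.
- For $x>4$, we use $x^a\le e$. The left side is at most $(e-1)x$, and $x\le4(\sqrt x-1)^2$.

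Substituting $x=\xi$ and using $\mathbb E\xi=1$ gives $\mathbb E\xi^{1+a}\le1+9\rho$. Since $1+a=\kappa/(\kappa-1)$, this proves the lemma. ∎
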